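# Optimal Convergence Factors for Derivative Free Nonlinear Least Squares with Nonzero Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and Dennis proved local convergence of finite difference least squares methods when the Jacobian is Lipschitz and a scaled residual is at most $q<1$. Under these hypotheses we study the best asymptotic error reduction that any method can guarantee per $N+1$ exact evaluations, where $N$ is the number of unknowns. For deterministic methods this factor is of order $q$ in every dimension, and it tends to $1-\sqrt{(1-q)/(1+q)}$ as $N\to\infty$. For randomized methods it is of order $q/\sqrt{\log(1/q)}$, provided $q\le1/3$ and $N\ge\log^2(1/q)$. Some such restriction on $N$ is necessary, since the gain from randomization is at most polynomial in $N$.

## 1. Introduction

Theorem 1 of Brown and Dennis [1] concerns a stationary point $x^*$ of $\|F(x)\|^2$, $x\in E^N$. It assumes that the Jacobian $J$ has Lipschitz constant $K$ and that $K\|F(x^*)\|\le q\lambda$ for some $q<1$, where $\lambda>0$ is the least eigenvalue of $J(x^*)^TJ(x^*)$. With rapidly shrinking increments, their estimates give the finite difference Gauss method an asymptotic factor of at most $q$ per $N+1$ evaluations. One might hope for much more from methods that reuse old values [2] or work in random subspaces [3].

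Let $R_{\rm det}(N,q)$ and $R_{\rm ran}(N,q)$ be the best factors that deterministic and randomized methods can guarantee in exact arithmetic. Put $L=\log(1/q)$, and let $c,C$ denote positive absolute constants. Our main result is
$$c\,\frac q{\sqrt L}\le R_{\rm ran}(N,q)\le C\,\frac q{\sqrt L}\qquad(q\le1/3,\ N\ge L^2).\tag{1}$$
In contrast, for all $N$ and all $0<q<1$,
$$cq\le R_{\rm det}(N,q)\le\theta(q):=1-\sqrt{\frac{1-q}{1+q}}\le q,\qquad \lim_{N\to\infty}R_{\rm det}(N,q)=\theta(q).$$
Thus randomization improves the best factor by an unbounded ratio. We also prove $R_{\rm ran}\ge cqN^{-10}$ for $q\le1/3$, so (1) requires $N$ to grow at least like a power of $L$.

The closest earlier bounds concern strongly convex minimization from exact values, with condition number $\kappa=(1+q)/(1-q)$. For $\kappa\le2$, Dorn et al. [4, Theorem 2.5] find the order of the randomized evaluation count, with constants $3/4000$ and $2$. Such bounds locate the factor only between two different powers of $q$. For deterministic methods, Wu et al. [11] prove a lower bound of order $N\sqrt\kappa$ in high dimension and leave the dependence on accuracy open. Corollary 2 below gives that dependence, with the exact leading constant, for fixed $\kappa$ and large $N$. Yudin and Gasnikov [12] treat nonzero residuals in a different model, which counts linearizations.

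Nested perturbations with random directions appear in [4]. Theorem 4 combines nesting with the first order example of Drori and Taylor [5] and the batched choice of directions in [11]. The factor $\theta(q)$ is attained with gradients in [9, 10]. Our randomized method has precedents in random orthogonal differences [6], partial gradient updates [7] and Gaussian perturbations [8].

## 2. Description of the Methods

Norms are Euclidean, and $D(x,r)$ is an open ball. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

The class $\mathcal P(N,q)$ consists of the pairs $(F,x^*)$, with $F:E^N\to E^M$ and $M$ arbitrary, such that $J$ is $K$-Lipschitz near $x^*$ and
$$J(x^*)^TF(x^*)=0,\qquad \lambda>0,\qquad K\|F(x^*)\|\le q\lambda .$$

A *method* receives $q$, a point $x_0$ and a radius $r$. It chooses points $y_1,y_2,\dots$, each as a function of the earlier values $F(y_j)$. A randomized method uses Borel functions of these values and of a random seed. The method has *factor at most $R$* if, for each problem in $\mathcal P(N,q)$ and all sufficiently small $r$, the condition $\|x_0-x^*\|\le r$ implies
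$$\limsup_{k\to\infty}\|y_k-x^*\|^{(N+1)/k}\le R$$
with probability one. The infima of such $R$ are $R_{\rm det}$ and $R_{\rm ran}$.

Let $\Phi(q)$ be the class of $C^1$ functions $f$ on $E^N$ for which $\nabla f(x)-x$ is $q$-Lipschitz. These are the $(1-q)$-strongly convex functions with $(1+q)$-Lipschitz gradient. We describe our methods for this class, and Lemma 1 transfers them to least squares. A forward difference of $f$ with increment $h$ has error at most $h$. Hence $\dim V+1$ evaluations give the projection of $\nabla f$ on a subspace $V$ to any prescribed tolerance.

**The deterministic method.** Taylor and Drori [9] give, for each $T$, a scheme using $T$ gradients whose output $z$ satisfies
$$\|z-x^*\|\le C_q\,\theta(q)^T\|x_0-x^*\|\qquad(f\in\Phi(q)),\tag{2}$$
where $C_q$ depends only on $q$. Each point of the scheme is $x_0$ minus a fixed linear combination of earlier gradients. We replace the gradients by difference quotients and restart after every $T$ steps.

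**The randomized method.** Put
$$B=\lfloor\min(L,N/L)\rfloor,\quad H=\lfloor B/2\rfloor,\quad n=\lceil N/B\rceil,\quad T=B\lceil L\rceil,\quad \omega=(108\,q/\sqrt B)^{1/B}.$$
The method is used when $B$ exceeds a large absolute constant. Then $\omega\le1/2$ and $n\ge L$.

A *cycle* starts from a pair $(x_0,r)$ with $\|x_0-x^*\|\le r$. Draw a uniformly distributed orthogonal matrix $O$. Split its columns into $B$ groups of at most $n$, spanning subspaces $U_0,\dots,U_{B-1}$. Read these indices modulo $B$, and let $P_t$ be the projection on $U_t$. Set $\varepsilon_t=r\omega^{t-B}$, and set $d_t=0$ for $t<0$. For $t=0,\dots,T-1$ do the following.

1. Draw a standard Gaussian vector $g_t$ and put
$$\eta_t=\frac{\varepsilon_t}{\sqrt n}\sum_{j=0}^{B-1}(3/4)^jP_{t+j}\,g_t .$$
2. Let $Q_t$ be the projection on $V_t=U_t+\operatorname{span}\{d_{t-H}\}$. With at most $n+2$ evaluations compute $G_t\in V_t$ such that
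$$\|G_t-Q_t\nabla f(x_t+\eta_t)\|\le q\varepsilon_t/\sqrt B .$$
3. Put $d_t=P_tG_t$ and $x_{t+1}=x_t+Q_t\eta_t-G_t$.

Finally estimate $\nabla f(x_T)$ to within $\varepsilon_T$. If the estimate has norm at most $4\varepsilon_T$, *accept* the cycle and start the next from $(x_T,10\varepsilon_T)$. Otherwise repeat from $(x_0,r)$. Also repeat from $(x_0,r)$, without evaluating, as soon as $x_t+\eta_t$ or $x_T$ is farther than $6\varepsilon_0$ from $x_0$.

**Remark 1.** If the error of a Gauss step were spread evenly over the $B$ subspaces, each would receive the fraction $B^{-1/2}$ of its length. Two effects could prevent this. The error may be parallel to the current error, which is why $d_t$ is measured a second time. It may also depend on $O$ through the point of evaluation, and $\eta_t$ masks that dependence.

## 3. Convergence Results

**Lemma 1.** *Let $(F,x^*)\in\mathcal P(N,q)$, $q<p<1$ and $\|x_0-x^*\|\le r$. Let $G$ be the difference Jacobian at $x_0$ with increment $r$, and put $W=(G^TG)^{-1/2}$. For small $r$, the function $f(z)=\frac12\|F(Wz)\|^2$ agrees with a member of $\Phi(p)$ on a ball about $z^*=W^{-1}x^*$ whose radius is independent of $x_0$ and $r$.*

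*Proof.* Let $A=J(x^*)^TJ(x^*)$. The vector
$$J(x)^TF(x)-J(y)^TF(y)=(J(x)-J(y))^TF(x)+J(y)^T(F(x)-F(y))$$
differs from $A(x-y)$ by at most $(q\lambda+o(1))\|x-y\|$ as $x,y\to x^*$. Also $W\to A^{-1/2}$ as $r\to0$. Hence $g(u)=f(z^*+u)-f(z^*)-\frac12\|u\|^2$ has a $\frac12(p+q)$-Lipschitz gradient on a fixed ball $D(0,r_1)$.

Multiply $g$ by $\chi((\|u\|/r_1)^\epsilon)$. The first two derivatives of this cutoff are $O(\epsilon/\|u\|)$ and $O(\epsilon/\|u\|^2)$. Since $g(0)=0$ and $\nabla g(0)=0$, the Lipschitz constant increases by only $O(\epsilon)$. ∎

Both methods evaluate only within a fixed multiple of $r$ from the minimizer. Their factors on $\Phi(p)$ therefore carry over to $\mathcal P(N,q)$, with initial radius $\|G\|r$.

Now fix $f\in\Phi(q)$, and consider one cycle with the distance test omitted. For $u\ne0$ write
$$\nabla f(x^*+u)=(1+a(u))u+w(u),\qquad w(u)\perp u,$$
so that $|a(u)|\le q$ and $\|w(u)\|\le q\|u\|$. Put $s_t=x_t-x^*$ and $u_t=s_t+\eta_t$. Call step $t$ *good* if
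$$\|u_t\|\le5\varepsilon_t\quad\text{and}\quad\|P_tw(u_t)\|\le10\|w(u_t)\|/\sqrt B .$$

**Lemma 2.** *If the steps before $t$ are good, then $\|P_{t+j}s_t\|\le(j+1)\varepsilon_{t+j}$ for $0\le j<B$. In particular $\|s_t\|\le2\varepsilon_t$.*

*Proof.* We have $Q_is_{i+1}=Q_iu_i-G_i$, so every good step satisfies
$$\|Q_is_{i+1}\|\le6q\varepsilon_i .\tag{3}$$
Let $m=t+j-B$. If $m<0$, the component in $U_{t+j}$ has not changed, and its norm is at most $r\le\varepsilon_{t+j}$.

Let $m\ge0$, and note that $108q\varepsilon_m/\sqrt B=\varepsilon_{t+j}$. After step $m$ and before step $t$, the component in $U_m$ can change only at step $m+H$, and only along $d_m$. If $m+H\ge t$, then $j\ge B/2$, and (3) gives
$$\|P_ms_t\|\le6q\varepsilon_m\le\sqrt B\,\varepsilon_{t+j}\le(j+1)\varepsilon_{t+j}.$$

If $m+H<t$, use $P_ms_{m+1}=P_mu_m-d_m$ together with
$$(1+a(u_m))P_mu_m=d_m-P_mw(u_m)+e,\qquad\|e\|\le q\varepsilon_m/\sqrt B .$$
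The part of $P_ms_t$ orthogonal to $d_m$ thus has norm at most $2(50+1)q\varepsilon_m/\sqrt B$. By (3) at step $m+H$, the part along $d_m$ has norm at most $6q\varepsilon_m2^{-H}\le6q\varepsilon_m/\sqrt B$. These bounds add up to $\varepsilon_{t+j}$.

The last assertion follows from $\sum_j(j+1)^24^{-j}<3$. ∎

**Lemma 3.** *The probability that $t$ is the first step which is not good is at most $2e^{-n}$.*

*Proof.* The norm of $\eta_t$ has mean at most $4\varepsilon_t/\sqrt7$ and is $(\varepsilon_t/\sqrt n)$-Lipschitz in $g_t$. Gaussian concentration gives $\Pr(\|\eta_t\|>3\varepsilon_t)\le e^{-n}$. By Lemma 2 it remains to bound the probability that the earlier steps are good and $u_t$ lies in
$$S_O=\{u:\ \|P_tw(u)\|>10\|w(u)\|/\sqrt B\}.$$

First replace $u_t$ by $\eta_t$. We have $\eta_t=O\zeta$ with $\zeta$ independent of $O$. Condition on $\zeta$ and on $O\zeta=u$. Then $w(u)$ is a fixed vector orthogonal to $u$. If it is nonzero, $v=O^Tw(u)/\|w(u)\|$ is uniform on the unit sphere of $\zeta^\perp$.

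The matrix $\Pi=O^TP_tO$ is a fixed projection of rank at most $n$. If $g$ is standard Gaussian in $\zeta^\perp$, Jensen's inequality applied to $\|g\|^2$ gives
$$\mathbb E\,e^{(N-1)\|\Pi v\|^2/4}\le\mathbb E\,e^{\|\Pi g\|^2/4}\le2^{n/2}.$$
Since $(N-1)/B\ge n/2$, it follows that
$$\Pr(\eta_t\in S_O)\le2^{n/2}e^{-25n/2}\le e^{-11n}.\tag{4}$$

Next condition on $O$ and on a history of good steps before $t$. Then $u_t$ is Gaussian with mean $s_t$ and with the covariance $\Sigma$ of $\eta_t$. By Lemma 2,
$$s_t^T\Sigma^{-1}s_t\le n\sum_j(j+1)^2(4/9)^j\le9n .$$
The density of $u_t$ relative to the law of $\eta_t$ has second moment $\exp(s_t^T\Sigma^{-1}s_t)$. By the Cauchy-Schwarz inequality, the conditional probability of $u_t\in S_O$ is at most $e^{9n/2}\Pr(\eta_t\in S_O\mid O)^{1/2}$. Its average is at most $e^{-n}$, by Jensen's inequality and (4). ∎

**Theorem 1.** *For all $N$ and $0<q<1$ we have $R_{\rm det}\le\theta(q)$. If $q\le1/3$, then*
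$$R_{\rm ran}\le Cq\sqrt{1/L+L/N}.$$

*Proof.* For fixed $T$, sufficiently accurate differences replace the right side of (2) by $2C_q\theta(q)^Tr$. The restarted scheme has factor at most $(2C_q)^{1/T}\theta(q)$ on $\Phi(q)$. Apply this with $p$ in place of $q$, use Lemma 1, and let $T\to\infty$ and $p\downarrow q$. This proves the first assertion, and also the second when $B$ is bounded.

Suppose $B$ is large. An accepted cycle has $\|\nabla f(x_T)\|\le5\varepsilon_T$, so the new radius $10\varepsilon_T$ is always valid. By Lemma 2, a cycle whose steps are all good passes the distance test and is accepted. By Lemma 3, this has conditional probability at least $1-2Te^{-n}\ge1-1/L$.

A cycle costs at most $T(n+2)+N+1\le(N+1)(L+6)$ evaluations. An accepted cycle decreases $\log r$ by at least $(L-1)\Lambda-\log10$, where $\Lambda=\log(\sqrt B/(108q))=O(L)$. By the strong law for bounded martingale differences, the factor $R$ satisfies
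$$\log\frac1R\ge\Big(1-\frac1L\Big)\frac{(L-1)\Lambda-\log10}{L+6}\ge\Lambda-C .$$
Hence $R\le Cq/\sqrt B$ on $\Phi(q)$. Replacing $q$ by $2q$, so that Lemma 1 applies, changes only the constant. ∎

## 4. Examples and Lower Bounds

All our examples have $M=N+1$ and arise as follows.

**Lemma 4.** *Let $p<q$ and $f\in\Phi(p)$. Suppose that, outside $D(0,2)$, the function $g=f-\frac12\|x\|^2$ equals a constant of modulus at most $1$. For a large $\Gamma$ depending only on $p$ and $q$, the map*
$$F(x)=\big(x,\ \sqrt{\Gamma^2+2g(x)}\,\big),$$
*together with the minimizer $x^*$ of $f$, belongs to $\mathcal P(N,q)$.*

*Proof.* We have $\|F\|^2=\Gamma^2+2f$ and $J^TJ\ge I$. Since $g$, $\nabla g$ and $x^*$ are bounded by absolute constants, $K\le p/\Gamma+O(\Gamma^{-3})$ and $\|F(x^*)\|=\Gamma+O(1/\Gamma)$. ∎

Values of $F$ and $f$ determine each other, so we may assume that the method evaluates $f$.

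Fix $p<q$, $\mu\in[1-p,1]$ and $\rho>0$. A *link* is a function $\psi\in\Phi(p)$ with two properties:

- it equals $\frac\mu2\|x\|^2$ outside $D(0,1)$;
- it equals $\frac\mu2\|x-\bar x\|^2$ plus a constant on some ball $D(\bar x,\rho)\subset D(0,1/2)$.

A *procedure* is a deterministic rule for evaluating $\psi$ whose first point lies in $D(0,1)$. Its *delay* $\tau$ is the number of evaluations that precede the first one in $D(\bar x,\rho)$.

**Lemma 5.** *Let $m>0$.*

*(i) If every procedure has $\tau\ge m$ on some link, then $R_{\rm det}\ge\rho^{(N+1)/m}$.*

*(ii) If one random link gives $\mathbb E\min(\tau,N+1)\ge m$ for every Borel procedure, then $R_{\rm ran}\ge\rho^{(N+1)/m}$.*

*Proof.* Start with
$$f_0(x)=\tfrac12\|x\|^2-(1-\mu)\int_0^{\|x\|}\min\{t,(2-t)_+\}\,dt,\qquad \bar x_0=0 .$$
Suppose $f_i=\frac\mu2\|x-\bar x_i\|^2+\beta_i$ on $D_i=D(\bar x_i,\rho^i)$. Given a link $\psi_i$, obtain $f_{i+1}$ by replacing $f_i$ on $D_i$ by $\beta_i+\rho^{2i}\psi_i((x-\bar x_i)/\rho^i)$.

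The $f_i$ belong to $\Phi(p)$. They converge in $C^1$ to a function $f$ satisfying Lemma 4, with minimizer $x^*=\lim\bar x_i$. Outside $D_i$ we have $f=f_i$ and $\|x-x^*\|\ge\rho^i/2$.

Fix a method. For a run on $f$, let $T_i$ be the index of its first point in $D_i$. If $\limsup T_i/i\ge m$, the run has factor at least $\rho^{(N+1)/m}$. It suffices to arrange this for every rational starting pair $(x_0,r)$.

The run up to the choice of its point $T_i$ is determined by $f_i$. If $T_i$ is finite, its continuation on $f_{i+1}$ is a procedure for $\psi_i$, with delay $T_{i+1}-T_i$.

For (i), divide the indices $i$ into consecutive blocks, each so long that the earlier blocks form a vanishing fraction of it. Assign infinitely many blocks to each rational pair. At each index choose a link that delays the assigned run by at least $m$.

For (ii), choose the links independently. For each seed and rational pair, the martingale strong law gives $\liminf T_i/i\ge m$ almost surely. By Fubini's theorem, one $f$ has this property for almost every seed and every rational pair. ∎

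**Lemma 6.** *Let an orthonormal basis $b_1,\dots,b_d$ of $E^d$ be chosen successively, with $b_j$ a Borel function of $\langle\xi,b_1\rangle,\dots,\langle\xi,b_{j-1}\rangle$. Then $\xi\mapsto(\langle\xi,b_j\rangle)_j$ preserves norm and Lebesgue measure.*

*Proof.* The vector $b_1$ is fixed. Use Fubini's theorem, and induction within each hyperplane orthogonal to $b_1$. ∎

**Theorem 2.** *For all $N$ and $0<q<1$ we have $R_{\rm det}\ge cq$. If $q\le1/3$, then*
$$R_{\rm ran}\ge cq\min\{L^{-1/2},\ \sqrt N/L\}.$$

*Proof.* Take $\mu=1$, $p=q/2$ and $a=c_0q$, with $c_0$ a small absolute constant. For $\xi=(\alpha,v)$ in the closed unit ball of $E^{1+N}$ put
$$\psi_\xi(x)=\tfrac12\|x\|^2-a\,\chi(\|x\|)(\alpha+\langle v,x\rangle).$$
This is a link with $\bar x=av$ for any $\rho\le a$.

*Deterministic methods.* Answer the first $N$ evaluations with $\frac12\|x\|^2$. This determines $y_1,\dots,y_{N+1}$. Choose a unit vector $\xi$ with $\alpha+\langle v,y_j\rangle=0$ for $j\le N$. Since $\|y_1\|<1$, we have $\|v\|\ge1/\sqrt2$.

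The links $\psi_{-\xi},\psi_0,\psi_\xi$ all give these answers. For $\rho=a/3$, their inner balls have disjoint projections on the direction $v$. The hyperplane containing $y_1,\dots,y_N$ meets at most one of the balls, and $y_{N+1}$ lies in at most one. Some link therefore has $\tau\ge N+1$, and Lemma 5 gives $R_{\rm det}\ge a/3$.

*Randomized methods.* Let $\xi$ be uniform in the unit ball. Put $\rho=\delta a$ with $\delta\le1$, and $\beta=2e(N+1)\delta^2$. The value at $y_j$ is determined by $\langle\xi,(1,y_j)\rangle$. Orthonormalize the vectors $(1,y_j)$ successively, taking an arbitrary new basis vector when one is dependent.

Let $1\le s\le N$ and $d=N+1-s$. The first $s$ coordinates of $\xi$ in this basis determine $y_{s+1}$. On $(1,y_1)^\perp$ the map $(\alpha,v)\mapsto v$ shrinks lengths by a factor of at most $\sqrt2$. Thus $\|y_{s+1}-av\|<\rho$ confines the remaining component of $\xi$ to a $d$-dimensional ball of radius $\sqrt2\delta$. If $\Omega_d$ is the volume of the unit ball of $E^d$, Lemma 6 gives
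$$\Pr(\tau=s)\le\frac{\Omega_s\Omega_d}{\Omega_{s+d}}(\sqrt2\delta)^d\le(\beta/d)^{d/2}.$$
For the last inequality, inscribe in the unit ball a product of balls of radii $\sqrt{s/(s+d)}$ and $\sqrt{d/(s+d)}$. The bound for $s=1$ also applies to $\Pr(\tau=0)$, since $y_1$ is fixed.

Consequently $\Pr(\tau=N+1-d)\le4\sqrt\beta\,2^{-d}$ whenever $8\beta<d\le N+1$, and
$$\mathbb E(N+1-\tau)_+\le8\beta+8\sqrt\beta .$$
Choose $\delta^2=c\min\{1/L,(N+1)/L^2\}$, with $c$ so small that the right side is at most $(N+1)/(2L)$. Lemma 5 gives $R_{\rm ran}\ge\rho^{1+1/L}$. Finally $\rho\ge ce^{-L}/L$, so $\rho^{1/L}\ge c$. ∎

**Corollary 1.** *The estimate (1) holds for $q\le1/3$ and $N\ge L^2$.*

*Proof.* Combine Theorems 1 and 2. ∎

**Remark 2.** A method with factor $R$ needs asymptotically $(N+1)/\log(1/R)$ evaluations to divide the error by $e$. For both kinds of method the optimal number is therefore $(1+o(1))(N+1)/L$ as $q\to0$, uniformly in $N$. Randomization affects the second term: for $N\ge L^2$ it changes the denominator from $L+O(1)$ to $L+\frac12\log L+O(1)$.

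To limit the gain in low dimension, we use an example perturbed at every dyadic scale.

**Theorem 3.** *For all $N$ and $q\le1/3$ we have $R_{\rm ran}\ge cqN^{-10}$.*

*Proof.* Let $a=c_0q$ with $c_0$ small, and let $r_j=2^{-j}$. Take independent vectors $\xi_j=(\alpha_j,v_j)$, $j\ge-1$, and $\zeta_j$, $j\ge0$, uniform in the unit balls of $E^{1+N}$ and $E^N$. We call the variables with index $j$ *level $j$*. Define
$$x^*=av_{-1},\qquad z_j=x^*+r_j\zeta_j/8,\qquad\chi_j(y)=\chi(\|y-z_j\|/r_j),$$
$$A(y)=a(\alpha_{-1}+\langle v_{-1},y\rangle),\qquad A_j(y)=A(y)+ar_j(r_j\alpha_j+\langle v_j,y-z_j\rangle),$$
$$f(y)=\tfrac12\|y\|^2-\sum_{j\ge0}(\chi_j(y)-\chi_{j+1}(y))A_j(y),\tag{5}$$
extended continuously to $x^*$.

The sum equals $\chi_0A+\sum_j(\chi_j-\chi_{j+1})(A_j-A)$. The terms of the last series have Hessians $O(a)$ and are supported in annuli about $x^*$ with bounded overlap. So $f\in\Phi(q/2)$, its minimizer is $x^*$, and Lemma 4 applies.

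Say that $y$ has *depth* $n$ if $r_{n+1}<\|y-x^*\|\le r_n$. Then $\chi_j(y)=1$ for $j\le n-2$, and $\chi_j(y)=0$ for $j\ge n+2$. Thus $f(y)$ is determined by levels $-1$ and $n-2,\dots,n+1$.

Fix the seed and start the method from $(z_m,r_m)$. Let $n_k$ be the maximum of $m$ and the depths of $y_1,\dots,y_k$, with $n_k=m$ for $k\le0$. Let $\gamma_j$ be the least distance of a variable of level $j$ from the boundary of its unit ball. Put
$$W_n=\max_{-1\le j\le n+3}\frac{2^{j-n}}{\gamma_j},\qquad Y_k=\max(W_{n_k},W_{n_{k-N}}),\qquad X_k=2^{n_{k+1}}\min(r_{n_k},\,ar_{n_{k-N}}).$$

*Step 1. We show that $\Pr(X_k>uY_k)\le C/u$ for $u\ge1$.* By induction this also shows that the $n_k$ are almost surely finite.

Fix integers $i,n,w$ with $m\le i\le n$, and consider the events
$$\mathcal E=\{n_{k-N}=i,\ n_k=n,\ 2^{w-1}<\max(W_i,W_n)\le2^w\},$$
$$\mathcal E'=\{|n_{k-N}-i|\le1,\ |n_k-n|\le1,\ 2^{w-2}<\max(W_i,W_n)\le2^{w+1}\}.$$
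These events, and $y_{k+1}$ on them, are unchanged if we truncate (5) after $j=n+2$. We do so, and condition on $z_0,\dots,z_{n+3}$. The coefficient vector of $(A,A_0,\dots,A_{n+3})$ is then uniform on its support, since the change of variables has constant Jacobian. Each evaluation measures a linear functional of this vector.

On $\mathcal E$, at most $N$ of the first $k$ points have $\chi_{i+2}\ne0$, and none has $\chi_{n+3}\ne0$. Choose an affine function $\ell$ with unit gradient that vanishes at the former points, or at $z_{i+2}$ if there are none. Add $t\ell$ to $A$ and to every $A_j$ with $j\ge i+2$. The truncated function changes by $-t\ell(\chi_{i+2}-\chi_{n+3})$, so the first $k$ values and $y_{k+1}$ stay fixed.

Under this shift, $x^*$ moves by $|t|$ and $\zeta_j$ by $8|t|/r_j$. The vector $\xi_j$ is fixed for $j\ge i+2$, and moves by at most $4|t|/(ar_j)$ otherwise. Put $\Delta=2^{-w}\min(r_n,ar_i)$. For $|t|\le\Delta/16$, each variable of level $j$ moves by at most $\gamma_j/2$, and the first $k$ depths change by at most one. The shifted vector therefore stays in the support and in $\mathcal E'$.

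On $\mathcal E\cap\{X_k>uY_k\}$ we have $\|y_{k+1}-x^*\|\le2\Delta/u$. On each line of shifts this allows a set of $t$ of length at most $4\Delta/u$. The direction of the line depends only on the observed values and the $z_j$. In Lemma 6 we may therefore take it as the last basis vector, after those spanning the measured functionals. Integration gives
$$\Pr(\mathcal E,\ X_k>uY_k)\le(32/u)\Pr(\mathcal E').$$
Each outcome lies in at most $27$ of the events $\mathcal E'$. Summing over $i,n,w$ completes the step.

*Step 2. We show that $\mathbb E\sum_{0\le s<k}X_s^{1/4}\le CN^{3/2}k$.*

We have $X_s\le1$ unless $n_{s+1}>n_s$. Among the indices $s$ with this strict increase, a given integer occurs at most once as $n_s$ and at most $N+1$ times as $n_{s-N}$. The sum of $Y_s^{1/2}$ over these indices is therefore at most
$$(N+2)\sum_{n\in\{n_0,\dots,n_k\}}\ \sum_{j\le n+3}2^{(j-n)/2}\gamma_j^{-1/2}.\tag{6}$$
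Since $\Pr(\gamma_j<u)\le(2N+1)u$, we have $\mathbb E\gamma_j^{-1/2}\le4\sqrt N$.

Reveal levels $-1$ and $m$ at the start, and any other level when an evaluation first needs it. At most $4k+2$ levels are revealed. Each has its original distribution when revealed, and each contributes at most $C\gamma_j^{-1/2}$ to the double sum. Conditionally on the run, the unrevealed levels also have their original distribution, and together they contribute at most $C\sqrt N$ in expectation for each $n$.

Thus (6) has expectation at most $CN^{3/2}k$. Now use $X_s^{1/4}\le(X_s/Y_s)^{1/2}+Y_s^{1/2}$ and Step 1.

*Step 3. We bound the factor.* Put $b=10\log_2(2N)$, $L'=\log_2(1/a)$ and $Z_s=(\log_2X_s-b)_+$. Since $Z_s\le C2^{-b/4}X_s^{1/4}$, Step 2 gives $\mathbb E\sum_{s<k}Z_s\le Ck/N$.

If $L'<Nb$, the assertion follows from Theorem 2. Otherwise $\nu=(L'+b)/(N+1)$ is at least $b$. The inequality
$$n_{s+1}\le\max(n_s,\ n_{s-N}+L')+b+Z_s$$
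then gives $n_k\le m+\nu(k+N)+\sum_{s<k}Z_s$ by induction. Average over the seed as well. Fatou's lemma yields
$$\mathbb E\,\liminf_{m\to\infty}\ \liminf_{k\to\infty}\big((N+1)n_k/k-L'-b\big)_+\le C .$$

If the method has factor at most $R$, then for each $f$ and all large $m$ we have $\liminf_k(N+1)n_k/k\ge\log_2(1/R)$ almost surely. Hence $\log_2(1/R)\le L'+b+C$. ∎

**Theorem 4.** *For each fixed $0<q<1$, $R_{\rm det}(N,q)\to\theta(q)$ as $N\to\infty$.*

*Proof.* Fix $0<p'<p<q$, a number $0<t<\theta(p')$ and an integer $T\ge1$. Put $\mu=1-p'$, $\ell=2p'$ and $\sigma=\sqrt{1+\ell/\mu}$. Since $t<1-1/\sigma$, the number
$$s=\tfrac12\big[\sigma^3(1-t^2)-\sigma^2-\sigma(\sigma-1)\big]$$
is positive. For orthonormal vectors $e_0,\dots,e_{T-1}$ define
$$g_k=\sum_{i<k}t^ie_i+\sigma t^ke_k\quad(k<T),\qquad g_T=\sum_{i<T}t^ie_i,\qquad b_k=\frac{\sigma(\sigma-1)+s}{\ell}\sum_{i<k}t^{2i},$$
$$h_k(x)=\min_u\Big\{\max_{j\le k}(\langle g_j,u\rangle-b_j)+\frac\ell2\|x-u\|^2\Big\}.$$
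Each $h_k$ is convex with $\ell$-Lipschitz gradient. The minimizing point is $u=x-\nabla h_k(x)/\ell$, and $\nabla h_k(x)$ lies in the convex hull of $g_0,\dots,g_k$. With $P=\sigma/\sqrt{1-t^2}$ we have $\|g_j\|\le P$ and $|h_T(0)|\le P^2/(2\ell)$.

*The link.* Let $\bar x=-g_T/\mu$ and $\bar u=\bar x-g_T/\ell=-\sigma^2g_T/\ell$. For $k<T$,
$$\langle g_T-g_k,\bar u\rangle-(b_T-b_k)=\frac1\ell\Big[\sigma^3t^{2k}-\big(\sigma^2+\sigma(\sigma-1)+s\big)\sum_{i=k}^{T-1}t^{2i}\Big]\ge\frac{st^{2k}}\ell .$$
Also $\|g_T-g_k\|\le Pt^k$. Put $c_1=\min\{1/2,\,s/(\ell P)\}$. For $x\in D(\bar x,c_1t^T)$, the index $T$ attains the maximum at $u=x-g_T/\ell$. Hence $h_T$ is affine on this ball, with gradient $g_T$.

Consider
$$\tfrac\mu2\|x\|^2+\chi(\|x\|/r_1)\,h_T(x).$$
Derivatives of the cutoff contribute $O(1/r_1)$ to its Hessian, uniformly in $T$ and $N$. For a large $r_1$ independent of $T$ and $N$, it therefore belongs to $\Phi(p)$. After rescaling by $r_1$ it is a link with $\rho=c_1t^T/r_1$.

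*Hidden directions.* Choose $0<\delta\le t^T/2$ with $2P\sqrt T\delta\le st^{2T}/\ell$. We claim that
$$|\langle x,e_i\rangle|\le\delta\ \text{ for }k\le i<T\quad\Longrightarrow\quad h_T(x)=h_k(x).\tag{7}$$
Let $u$ be the minimizing point for $h_k(x)$, and let $j>k$. The vector $g_j-g_k$ lies in the span of $e_k,\dots,e_{T-1}$ and has $e_k$-coordinate $-(\sigma-1)t^k$. The gradient of $h_k$ has $e_k$-coordinate in $[0,\sigma t^k]$, and its later coordinates vanish. Thus
$$\langle g_j-g_k,u\rangle\le2P\sqrt T\delta+\sigma(\sigma-1)t^{2k}/\ell\le b_j-b_k .$$
The additional affine functions do not increase the maximum at $u$, which proves (7).

*The delay.* Answer a procedure in phases $k=0,\dots,T-1$, each consisting of $m_0=N-T-\lceil\sqrt N\rceil$ evaluations. In phase $k$ the vectors $e_0,\dots,e_{k-1}$ are already fixed. In place of $h_T(x)$, use the value that $h_k(x)$ has when $e_k\perp x$. This value does not depend on the choice of $e_k$, because $h_k(x)$ depends only on the inner products $\langle g_i,g_j\rangle$ and $\langle g_j,x\rangle$ with $i,j\le k$.

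After the phase, choose $e_k$ orthogonal to its $m_0$ points and to $e_0,\dots,e_{k-1}$. Require also $|\langle x,e_k\rangle|\le\delta$ at all earlier points $x\in D(0,r_1)$. The available subspace has dimension at least $\sqrt N$. A uniform unit vector in it violates the requirement with probability at most $2TN\exp(-\sqrt N\delta^2/(2r_1^2))$, which is less than one for large $N$.

By (7), all the answers are values of the final link. The $e_{T-1}$-coordinate shows that none of the $Tm_0$ points lies in $D(\bar x,c_1t^T)$. Lemma 5 gives
$$\liminf_{N\to\infty}R_{\rm det}\ge t\,(c_1/r_1)^{1/T}.$$
Let $T\to\infty$, then $t\uparrow\theta(p')$ and $p'\uparrow q$. Theorem 1 gives the reverse inequality. ∎

**Corollary 2.** *Fix $\kappa>1$. Consider $1$-strongly convex functions on $E^N$ with $\kappa$-Lipschitz gradient and $\|x^*\|\le1$. The least number of exact values with which a deterministic method can guarantee an output within $\epsilon$ of $x^*$ is*
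$$(1+o(1))\,\frac{N\log(1/\epsilon)}{-\log(1-\kappa^{-1/2})}$$
*as $N\to\infty$ and $\epsilon\to0$, with no relation imposed between them.*

*Proof.* After scaling the values, the functions lie in $\Phi(q)$ with $\theta(q)=1-\kappa^{-1/2}$. The upper bound follows from (2) with accurate differences.

For the lower bound, count the output as one more evaluation. In Lemma 5 assign every index to the single given run, and use the links of Theorem 4. The first $iTm_0$ points are then at distance at least $\frac12(c_1t^T/r_1)^i$ from $x^*$, for every $i$. Take the same limits as in Theorem 4. ∎

## Conclusions

Under the hypotheses of Theorem 1 of [1], no deterministic use of past values improves the factor $q$ by more than an absolute constant. Randomization improves it by a ratio of order $\sqrt{\log(1/q)}$ when $q\le1/3$ and $N\ge\log^2(1/q)$, and by no more. These are asymptotic worst case statements for exact arithmetic and a merely Lipschitz Jacobian. We have not determined the constant in (1), or the sharp dependence of $R_{\rm ran}$ on $N$ below $\log^2(1/q)$.
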